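# OPTIMAL IDENTIFICATION OF DISJUNCTIONS OF AT MOST FOUR VARIABLES IN TWO ROUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $d\in\{2,3,4\}$. We show that, for all $n$ outside a set of density zero, an unknown disjunction of at most $d$ out of $n$ variables can be identified in two rounds with $\lceil\log_2\binom nd\rceil$ tests, which no strategy can improve. For every large $n$ one more test suffices.

**1.** Let $B_2=\{0,1\}$. For $S\subseteq\{1,\dots,n\}$ consider the monotone Boolean function $f_S=\bigvee_{i\in S}x_i$, where $f_\emptyset=0$. Suppose that all we know about $S$ is that $|S|\le d$. A *test* is a vector of $B_2^n$, and its answer is the value of $f_S$ on it. This is also the problem of group testing with at most $d$ defectives.

We write $m$ simultaneous tests as the rows of a matrix with columns $b(1),\dots,b(n)\in B_2^m$. Their answers form the vector
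$$b(S)=\bigvee_{v\in S}b(v).$$
The matrix *separates* a family of sets if $b(S)$ is different for different members $S$. All logarithms are to base 2.

**Definition.** A *two-round strategy* with $k$ tests consists of a matrix with $m\le k$ rows and, for each $y\in B_2^m$, a matrix with at most $k-m$ rows which separates $\{S:|S|\le d,\ b(S)=y\}$. Let $T_2(n,d)$ be the least possible $k$. Let $T_1(n,d)$ be the least number of rows of a single matrix separating all $S$ with $|S|\le d$.

Every strategy needs at least $\lceil\log\binom nd\rceil$ tests in the worst case, even if they are made one at a time and $|S|=d$ is known. Tošić [9] attained this *counting bound* for the projections $x_i$, where one matrix is enough. He also attained it for the functions $x_i\vee x_j$, with $k$ tests and $n=t_k$, where
$$t_{2r}=F_r+2^r,\qquad t_{2r+1}=F_r+3\cdot2^{r-1}$$
and $F_r$ are the Fibonacci numbers. In his second strategy the number of times one has to wait for an answer grows with $k$. This suggests the following problem.

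(P) Can the counting bound be attained if one waits for answers only once before choosing all the remaining tests?

For sequential strategies with $|S|=2$, the numbers $t_k$ were improved by Chang, Hwang and Lin [1], and then by Deppe and Lebedev [3], who reached $\lfloor2^{(k+1)/2}-k2^{k/4}\rfloor$. The best results on two rounds known to us are due to Vorobyev [10]. He proved that $(2+o(1))\log n$ tests suffice for two defectives. For three and four defectives he obtained about $3.11\log n$ and $5.02\log n$ tests, and he asked for the optimal leading term when $d>2$. He later reached $(3+o(1))\log n$ for three defectives using five rounds [11].

We show that for $d=2,3,4$ the answer to (P) is affirmative for almost all $n$ (Theorems 2 and 3). Thus for these $d$ we determine the leading term, and for almost all $n$ the exact number of tests. Known bounds show that one round is not enough.

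From [5] and [10] we take the hypergraph of candidates. From [10] we also take the random first matrix of density $1-2^{-1/d}$ and the exclusion of sunflowers. In [10] the first round leaves a bounded number of candidates. Ours leaves a power of $n$, and these may form large sunflowers. We show that a second matrix can still separate them, with almost none of its possible answers to spare.

**2.** We begin with families which one matrix separates almost without loss. The members of a family $H$ of sets are called *edges*. An edge is *isolated* if it is nonempty and meets no other edge. The *shadow* of $H$ is the graph on the union of the edges in which two vertices are adjacent if some edge contains both.

**Theorem 1.** *Let $H=I\cup R$, where $I$ consists of isolated edges of $H$ and $R=H\setminus I$. Suppose that the shadow of $R$ has at most $V$ vertices and no path with more than $D$ vertices, where $V,D\ge1$. If*
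$$|I|+4^DV\le2^s,\tag{1}$$
*then $H$ is separated by a matrix with $s$ rows.*

**Proof.** We use the standard connection between long paths and tree-depth (see [8], Ch. 6). Take a depth-first search forest of the shadow of $R$, and attach its roots to a new root on level 0. The other vertices lie on levels $1,\dots,D$. Of two vertices adjacent in the shadow, one is an ancestor of the other. Hence every nonempty edge of $R$ consists of its deepest vertex and some ancestors of that vertex.

Let $\ell(v)$ be the number of leaves in the subtree of $v$. Give the new root the empty word. To obtain the word of a child $v$ of $u$, append to the word of $u$ a binary suffix of length $\lceil\log(\ell(u)/\ell(v))\rceil$. By Kraft's inequality, the suffixes for the children of $u$ can be chosen so that none is a prefix of another.

All words have length at most $\lfloor\log V\rfloor+D$, and we pad them with zeros to this length. Distinct vertices on the same level have distinct padded words, since neither original word is a prefix of the other. Finally, append $D$ coordinates containing the unit vector which indicates the level of the vertex.

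Consider the disjunction of these columns over a nonempty edge of $R$. Its last $D$ coordinates show the levels occupied by the edge. The other coordinates are the padded word of its deepest vertex. This determines first that vertex and then the whole edge. The empty edge, if present, is the only one with answer zero.

We have used $h=\lfloor\log V\rfloor+2D$ rows, and $2^h\le4^DV$. Extend the columns by $s-h$ zeros. By (1), at least $|I|$ vectors of $B_2^s$ are nonzero on the last $s-h$ coordinates. Choose a different one for each edge of $I$, and use it as the column of every vertex of that edge. The resulting matrix separates $H$. ∎

*Example.* Let $R=\{\{1,2\},\{1,3\},\{1,4\},\{4,5\}\}$, and start the search at vertex 1. Omitting zero rows, we get Table 1.

| $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ | answer |
|---|---|---|---|---|---|
| 0 | 0 | 0 | 1 | 1 | 1 |
| 0 | 0 | 1 | 0 | 0 | 0 |
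| 1 | 0 | 0 | 0 | 0 | 0 |
| 0 | 1 | 1 | 1 | 0 | 1 |
| 0 | 0 | 0 | 0 | 1 | 1 |

Table 1.

The answers shown give the levels 2 and 3 and the word 10. The function is therefore $x_4\vee x_5$.

To apply Theorem 1 we need a way of excluding long paths. A *sunflower* with kernel $K$ is a family of edges which contain $K$ and are pairwise disjoint outside $K$. A *chain* is a sequence of distinct edges $e_1,e_2,\dots$ in which $e_i$ meets $e_j$ exactly when $|i-j|\le1$. Let $\Delta_j(H)$ be the largest number of edges containing a given set of $j$ vertices.

**Lemma 1.** *Let $d,L\ge2$, and let all edges of $H$ have size $d$. Suppose that $H$ has no chain of $L$ edges, and no sunflower of $L$ edges with $1\le|K|\le d-2$. Then*
$$\Delta_1(F)\le(dL)^{d-2}\Delta_{d-1}(F)\qquad\text{for every }F\subseteq H.\tag{2}$$
*Moreover, every path in the shadow of $H$ has at most $D$ vertices, for some $D\ge d$ depending only on $d$ and $L$.*

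**Proof.** Let $|K|=j$, where $1\le j\le d-2$, and take a maximal sunflower in $F$ with kernel $K$. It has fewer than $dL$ vertices outside $K$, and every edge of $F$ containing $K$ contains one of them. Thus $\Delta_j(F)\le dL\,\Delta_{j+1}(F)$, which gives (2).

Let $v_1,\dots,v_r$ be a path in the shadow, with $r\ge2$. Choose edges $e_i\supseteq\{v_i,v_{i+1}\}$, and let $F$ be the family of these edges. Any $d-1$ vertices of $e_i$ include $v_i$ or $v_{i+1}$. Hence $\Delta_{d-1}(F)\le2(d-1)$, however large $\Delta_{d-1}(H)$ may be. By (2), each edge of $F$ meets at most $A=2d^2(dL)^{d-2}$ edges of $F$.

The intersection graph of $F$ is connected. Its shortest paths are chains, so its diameter is at most $L-2$. Therefore $|F|\le A^L$ and $r\le dA^L$. ∎

**3.** We now turn to problem (P).

**Theorem 2.** *Let $d\in\{2,3,4\}$. There are constants $c\in(0,1)$ and $n_0$ such that $T_2(n,d)\le k$ whenever $n\ge n_0$ and*
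$$2^k\ge(1+n^{-c})\binom nd.\tag{3}$$

**Proof.** Throughout, $n$ is large, and constants do not depend on $n$ or on the answer $y$ to the first round. Put
$$\tau=2^{1/d}-1,\qquad p=1-2^{-1/d},\qquad\theta=(\lambda/\tau)^d,$$
where $\lambda=0.45,\ 0.28,\ 0.206$ for $d=2,3,4$ respectively. In each case $\theta>1$. Let $m$ be the largest integer with $2^m\theta^{pm}\le n^d$, and put $w=pm$. Then
$$m\asymp\log n,\qquad n^d2^{-m}\asymp\theta^w.\tag{4}$$

*The first matrix.* Let $\mu_0$ be the distribution on $B_2^m$ with independent coordinates, each equal to 1 with probability $p$. If $|x|$ is the number of ones in $x$, then $\mu_0(x)=2^{-m/d}\tau^{|x|}$.

Let $\mu$ be $\mu_0$ conditioned on $\big||x|-w\big|\le\delta w$, where $\delta>0$ is a small constant fixed below. By Hoeffding's inequality, the excluded event has probability
$$\eta\le2\exp(-2\delta^2p^2m).\tag{5}$$
Choose the columns $b(1),\dots,b(n)$ independently according to $\mu$, and put
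$$H_y=\{S:|S|=d,\ b(S)=y\}.$$

The disjunction of $d$ independent columns with distribution $\mu_0$ is uniform on $B_2^m$, and $\mu\le\mu_0/(1-\eta)$. So for every $y$,
$$\mathbb E|H_y|\le M:=(1-\eta)^{-d}\binom nd2^{-m}\asymp\theta^w.\tag{6}$$
If $z\in[1/8,1]$, then $\tau/z\in[1/8,8]$. By (4) and the restriction on $|x|$, there is a constant $C$ such that for all $x$,
$$n\mu(x)\le C\,8^{\delta w}(\lambda/z)^w z^{|x|}.\tag{7}$$

*Counting configurations.* A *pattern* is a finite family of $d$-sets whose union is divided into a set $J$ of *roots* and a set $U$ of *new vertices*. Assign weights $z_u\in[1/8,1]$ to the new vertices. For $A\subseteq J$ put
$$Q_A=\sum_{\substack{B\subseteq U\\A\cup B\text{ meets every edge}}}\ \prod_{u\in B}z_u.$$
Let $Q=\max(1,Q_J)$, so that $Q_A\le Q$ for all $A$. The *value* of the weighted pattern is
$$\rho=Q^{|J|}\prod_{u\in U}\frac{\lambda}{z_u}.$$

Give the roots arbitrary columns from the support of $\mu$, and give the new vertices independent columns with distribution $\mu$. Let $\pi$ be the probability that every edge of the pattern has disjunction $y$. We claim that, if $Q_\emptyset\le1$, then
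$$n^{|U|}\pi\le C^{|U|}\big(8^{|U|}Q^{|J|}\big)^{\delta w}\rho^w.\tag{8}$$

Indeed, apply (7) to each new vertex. It remains to sum $\prod_u z_u^{|b(u)|}$ over the successful choices of columns, and this sum is a product over the rows. In a row with $y_i=0$, all new vertices must have entry 0, so the factor is at most 1. In a row with $y_i=1$, the factor is $Q_A$, where $A$ is the set of roots with entry 1 in that row. This is at most 1 if $A=\emptyset$, and at most $Q$ otherwise. At most $|J|(1+\delta)w$ rows have $A\ne\emptyset$, and (8) follows.

We need three kinds of patterns.

* $E_j$, for $1\le j\le d-1$, is one edge with $j$ roots. Its new vertices have weight $z$. Here
$$Q_\emptyset=(1+z)^{d-j}-1,\qquad\rho=\big(\lambda(1+z)^j/z\big)^{d-j}.$$

* $W_1$ has two edges $K\cup\{a\}$ and $K\cup\{a'\}$, where $|K|=d-1$. Its only root is $a$. The vertices of $K$ have weight $z$, and $a'$ has weight $t$. For the weights used below, $Q=Q_J$ and
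$$Q_\emptyset=\big((1+z)^{d-1}-1\big)(1+t),\qquad\rho=\lambda^d\,\frac{(1+z)^{d-1}(1+t)-1}{z^{d-1}t}.$$

* $W_0$ has the same edges and no roots. The vertices of $K$ have weight $z$, and $a,a'$ have weight $t$. Here
$$Q_\emptyset=\big((1+z)^{d-1}-1\big)(1+t)^2+t^2,\qquad\rho=\frac{\lambda^{d+1}}{z^{d-1}t^2}.$$

Substitution in these formulas gives Table 2.

| $d$ | $\theta>$ | pattern | $z$ | $t$ | $Q_\emptyset\le$ | $\rho\le$ |
|---|---|---|---|---|---|---|
| 2 | 1.18 | $W_1$ | $1/2$ | $1$ | 1 | 0.81 |
| | | $E_1$ | $1$ | | 1 | 0.90 |
| | | $W_0$ | $1/3$ | $1/2$ | 1 | 1.10 |
| 3 | 1.25 | $E_1$ | $\sqrt2-1$ | | 1 | 0.92 |
| | | $W_1$ | $3/10$ | $2/5$ | 0.97 | 0.84 |
| | | $E_2$ | $1$ | | 1 | 1.12 |
| | | $W_0$ | $1/7$ | $1/2$ | 0.94 | 1.21 |
| 4 | 1.405 | $E_1$ | $\sqrt[3]2-1$ | | 1 | 0.996 |
| | | $E_2$ | $\sqrt2-1$ | | 1 | 0.990 |
| | | $W_1$ | $1/5$ | $1/3$ | 0.98 | 0.89 |
| | | $E_3$ | $1/2$ | | 0.5 | 1.391 |
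| | | $W_0$ | $1/7$ | $1/3$ | 0.99 | 1.15 |

Table 2.

Thus $W_1$ and the $E_j$ with $j\le d-2$ have value less than 1, while $W_0$ and $E_{d-1}$ have value less than $\theta$. By (8), we can fix $\delta>0$ and constants $0<\alpha<1$ and $\max(1,\alpha\theta)<\beta<\theta$ such that
$$n^{|U|}\pi\le\alpha^w\qquad\text{for }W_1\text{ and }E_j\ (1\le j\le d-2),\tag{9}$$
$$n^{|U|}\pi\le\beta^w\qquad\text{for }W_0\text{ and }E_{d-1}.\tag{10}$$

These bounds are uniform in the columns of the roots. Suppose that a configuration is built from $j$ initial vertices by adding patterns one after another, each rooted at vertices already present. Exposing the columns in that order, we see that its expected number of copies in $H_y$ is at most $n^j$ times the product of the corresponding bounds.

*The structure of $H_y$.* We show that, with probability $1-o(1)$, the following four statements hold for all $y\in B_2^m$ simultaneously.

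(a) *For a suitable constant $L$, the family $H_y$ satisfies the hypotheses of Lemma 1.*

By (9), the expected number of sunflowers of $L$ edges with a kernel of size $j$, $1\le j\le d-2$, is at most $n^j\alpha^{wL}$.

Consider a chain $e_1,\dots,e_L$. Let $K_1$ consist of one vertex of $e_1\setminus e_2$, and put $K_i=e_{i-1}\cap e_i$ for $i\ge2$. Then $K_i$ and $K_{i+1}$ are disjoint nonempty subsets of $e_i$. We build the chain starting from $K_1$. Whenever $e_i$, $i<L$, is the next edge to be added, we shall have $|K_i|\le\max(1,d-2)$. There are two cases.

* If $|K_{i+1}|=d-1$, then $|K_i|=1$. We add $e_i$ and $e_{i+1}$ together, as a pattern $W_1$ rooted at $K_i$. The set $K_{i+2}$, if it exists, has one element.
* If $|K_{i+1}|\le d-2$, then $d\ge3$. We add $e_i$ as a pattern $E_j$ with $j=|K_i|\le d-2$.

In both cases the condition on the next root set is preserved. By the definition of a chain, the added vertices are new. All edges except possibly the last are added, in at least $(L-1)/2$ steps.

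There are at most $d^L$ possibilities for the sizes of the $K_i$. So $H_y$ contains a chain of $L$ edges with probability at most $d^Ln\alpha^{w(L-1)/2}$. By (4), for a large constant $L$ both this bound and the bound for sunflowers are $o(2^{-m})$. This proves (a).

(b) $\Delta_1(H_y)=O(\beta^w)$.

Fix a set of $d-1$ vertices and put $r=\lceil\beta^w\rceil$. By (10), the expected number of sequences of $r$ distinct edges containing this set is at most $r^r$. If $3r$ edges contain it, there are at least $(2r)^r$ such sequences. This has probability at most $2^{-r}$.

Since $r$ grows as a positive power of $n$, a union bound over all such sets and all $y$ gives $\Delta_{d-1}(H_y)<3r$. Now apply (2).

(c) *$H_y$ has at most $M+O(M^{2/3})$ isolated edges.*

We count disjoint occurrences, as in Erdős and Tetali [7]. Put $r=\lceil M^{2/3}\rceil$. By (6) and independence, the expected number of sequences of $r$ pairwise disjoint edges is at most $M^r$. If there are at least $M+2r$ isolated edges, there are at least $(M+r)^r$ such sequences. The probability of this is at most
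$$(1+r/M)^{-r}\le2^{-r^2/M}\le2^{-M^{1/3}}=o(2^{-m}).$$

(d) *$H_y$ has $O(m\beta^w)$ edges which are not isolated.*

Call two distinct intersecting edges a *couple*. By (6), (9) and (10), the expected number of couples is at most
$$O(M\alpha^w)+\beta^w\le2\beta^w.$$
Let $Z_y$ be the number of sequences of $m$ couples with pairwise disjoint unions. By independence, $\mathbb EZ_y\le(2\beta^w)^m$. By Markov's inequality, with probability at least $1-2^{-m}$ we have
$$Z_y\le(8\beta^w)^m\qquad\text{for all }y.\tag{11}$$

Take a maximal collection $P$ of couples in which no edge is used twice. The unused edges are pairwise disjoint. So every unused edge which is not isolated meets a used edge, and each used edge meets at most $d$ unused ones. Hence at most $2(d+1)|P|$ edges are not isolated.

Put $\Delta=\Delta_1(H_y)$. The union of a couple meets the unions of at most $2d\Delta$ couples of $P$. If $|P|>2d\Delta m$, choosing couples successively gives $Z_y\ge(|P|-2d\Delta m)^m$. By (11) and (b), in either case
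$$|P|\le8\beta^w+2d\Delta m=O(m\beta^w).$$
This proves (d).

*The second matrix.* Fix a first matrix satisfying (a)–(d), and let $D$ be given by Lemma 1. After the answer $y$, the remaining candidates form the family $H_y\cup H'_y$, where
$$H'_y=\{S:|S|<d,\ b(S)=y\}.$$

Let $Y$ be the union of the members of $H'_y$. We claim that $|Y|\le D$. Since $D\ge d$, we may assume that $|Y|\ge d$. Take $u,v\in Y$ and $S\in H'_y$ with $u\in S$. Extend $S\cup\{v\}$ to a $d$-subset of $Y$. All columns of vertices of $Y$ are at most $y$ coordinatewise, so this subset belongs to $H_y$. Thus $Y$ is a clique in the shadow of $H_y$, and the claim follows.

Let $I$ consist of the isolated edges of $H_y$ which avoid $Y$, and let $R$ consist of all other candidates. The edges of $I$ are isolated in $H_y\cup H'_y$. At most $D$ isolated edges of $H_y$ meet $Y$, so by (d) the shadow of $R$ has $O(m\beta^w)$ vertices.

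Deleting $Y$ from a path in the shadow of $R$ leaves at most $D+1$ paths in the shadow of $H_y$. Hence the original path has at most $D^2+2D$ vertices, which is a constant.

By Theorem 1 and (c), the candidates can be separated with $s$ rows as soon as
$$2^s\ge M+C'\big(M^{2/3}+m\beta^w\big),$$
where $C'$ is a constant. By (4), (5), (6) and $\beta<\theta$, each of $\eta$, $M^{-1/3}$ and $m\beta^w/M$ is bounded by a fixed negative power of $n$. The right side is therefore at most $(1+n^{-c})\binom nd2^{-m}$ for some $c\in(0,1)$. Under (3) we may take $s=k-m$, and the theorem follows. ∎

**4.** It remains to compare Theorem 2 with the lower bounds.

**Theorem 3.** *Let $d\in\{2,3,4\}$, and let $c$ be as in Theorem 2. For all sufficiently large $n$,*
$$\Big\lceil\log\binom nd\Big\rceil\le T_2(n,d)\le\Big\lceil\log\binom nd\Big\rceil+1.$$
*Equality holds on the left for all but $O(X^{1-c})$ integers $n\le X$. On the other hand, for all sufficiently large $n$,*
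$$T_1(n,2)\ge2.0008\log n,\qquad T_1(n,3)\ge3.1\log n,\qquad T_1(n,4)\ge5\log n.$$

**Proof.** The first assertion follows from the counting bound and Theorem 2. If equality fails on the left and $n\ge n_0$, then $k=\lceil\log\binom nd\rceil$ satisfies
$$2^k/(1+n^{-c})<\binom nd\le2^k.$$
For $n\in[X,2X]$ there are $O(1)$ possible values of $k$. Since $\binom{n+1}d\big/\binom nd\ge1+1/n$, each of them accounts for $O(X^{1-c})$ values of $n$. Summing over dyadic intervals gives the second assertion.

The bounds on $T_1$ are consequences of known results. Suppose that a matrix with $m$ rows separates all sets of size at most $d$, and regard its columns as subsets of an $m$-set.

For $d=2$ they form a strongly union-free family: $A\cup B\ne C\cup D$ for four distinct members, and $A\cup B=A\cup C$ implies $B=C$. Coppersmith and Shearer [2] proved that such a family has at most $2^{(0.4998+o(1))m}$ members.

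For $d=3,4$, no column is contained in the union of $d-1$ others. By the bound of D'yachkov and Rykov [4] (see also [6]), such a family has at most $2^{(\gamma+o(1))m}$ members, where $\gamma<0.322$ for $d=3$ and $\gamma<0.2$ for $d=4$. ∎

*Example.* For the functions $x_i\vee x_j$ and large $k$, condition (3) holds with
$$n=\big\lfloor2^{(k+1)/2}(1-2^{-ck/3})\big\rfloor.$$
No strategy with $k$ tests can handle more than $2^{(k+1)/2}+1$ variables. Thus two rounds already increase Tošić's $t_k$ by the largest possible asymptotic factor, which is $\sqrt2$ for even $k$ and $4/3$ for odd $k$.

Our proof gives a small $c$ and a large $n_0$, and says nothing about small $n$. It also stops at $d=4$. For $d=5$, with $Q_\emptyset\le1$, the pattern $E_1$ can have value below 1 only if $\lambda<1-2^{-1/4}<0.160$. The pattern $E_4$ can have value below $\theta$ only if $\lambda>0.162$. We do not know whether two rounds attain the counting bound for almost all $n$ when $d=5$.
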